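# A Short Proof of Adaptive Fast Convergence in Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gronau, Moran and Snir showed that all sufficiently long edges of a phylogenetic tree can be recovered from noisy distances, with no false edges, in quadratic time and linear working space. The noise is assumed to be bounded by a known non-decreasing function of the distance. The meaning of "sufficiently long" depends only on this function and on the depth of the tree. Under the Cavender–Farris–Neyman model of evolution, this yields an adaptive fast converging algorithm.

In this paper we give a short, self-contained proof of these guarantees, using a different algorithm. For two taxa adjacent in a minimum spanning tree, we estimate where every other taxon branches off the path between them. A taxon which is too distant to be measured copies the estimate of its neighbor in the spanning tree, and this adds no error. Splits of the entire taxon set then appear as gaps between the estimates, and it suffices to test one gap per taxon.

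## 1 Introduction.

A phylogenetic tree records how a set of present-day species (taxa) descended from a common ancestor. Each of its edges splits the taxa in two, and a reconstruction method tries to recover these splits from sequences observed at the leaves. Two things make this hard: a short edge leaves little trace in the sequences, and large distances are estimated poorly. The *fast converging* algorithms, beginning with [4], overcome the second difficulty by relying only on distances comparable to the depth of the tree. Since they aim at the entire tree, the sequence length they need still depends on its shortest edge. Gronau, Moran and Snir [5] proposed the following stronger requirement.

**Definition 1.1.** An algorithm is *adaptive fast converging* if, for every fixed $g$ and all trees with $n$ taxa and edge weights at most $g$, sequences of length $n^{O(g)}/\varepsilon^2$ suffice for it to recover every edge of weight greater than $\varepsilon$ with high probability.

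The main result of [5] is that under the Cavender–Farris–Neyman (CFN) model this can be achieved with no false edges, in $O(n^2)$ time and $O(n)$ working space given the estimated distances. The algorithm is told nothing about the depth or the edge weights. This follows from a deterministic theorem on distances whose error is bounded by a known non-decreasing function ([5, Theorems 6.9 and 9.10]). The proof inserts taxa one at a time into a partially contracted tree. It needs a quartet oracle, a tournament for finding directions at contracted vertices, and an analysis of the contractions caused by each insertion. A second insertion procedure then removes a dependence on the diameter of the contracted subtrees.

The simplest earlier argument we know for such a guarantee is due to Daskalakis, Mossel and Roch [3]. For every close pair of taxa, they estimate where the nearby taxa branch off the path joining the pair, and cut these estimates at large gaps. This gives splits of a ball of taxa. They next show that the ball has enough witnesses for each such split to determine a unique edge, and extend each split to all taxa by a separate connectivity computation. Their method also returns a forest when the tree is too deep, which we do not consider here. It runs in polynomial time, but it scans the taxa for every close pair, and so does not give the quadratic bound.

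In this paper we obtain the guarantees of [5], including the time and space bounds, by combining the gap test of [3] with two short arguments. The first is to extend the *estimates* to all taxa before any split is formed (Lemma 4.2). Partial splits then never arise, so neither witnesses nor an extension procedure are needed. The second is that, with a suitable order of processing, testing one gap per taxon finds every long edge (Lemma 3.5). An edge which has been added to the output is never reconsidered. The resulting weight threshold is at most each of the two thresholds of [5]. Its constants match those of [3, Corollary 1], expressed in terms of the depth used here.

Several ingredients are borrowed. The geometric fact behind Lemma 4.2, that a short path starting at a distant taxon cannot reach the path under study, also underlies the extension step of [3]. Our order on the taxa is that of Prim's algorithm [8], which is also the insertion order of [5]. Minimum spanning trees guide the reconstruction in [2] and [9], and in [9] the heaviest spanning tree edge determines which distances are trusted. The noise function for the CFN model is that of [5]. The only external result our proofs invoke is Hoeffding's inequality.

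Section 2 fixes the notation. Section 3 presents the algorithm and proves it correct, assuming accurate estimates of the branching positions. Section 4 obtains these estimates from a noisy metric and deduces the main theorem. Section 5 bounds the time and space, and Section 6 treats sequences.

## 2 Definitions and Notations.

**Trees:** A *topology* over a set $S$ of $n\ge3$ taxa is a tree with leaf set $S$ whose internal vertices have degree at least three. A *phylogenetic tree* $T$ is a topology with positive edge weights $w(e)$. We write $d(u,v)$ for the weight of the path between vertices $u$ and $v$ of $T$. The *depth* of $T$ is the least $\Delta$ with the following property: for every vertex $v$ and every neighbor $u$ of $v$, some path of weight at most $\Delta$ leads from $v$ through $u$ to a taxon (possibly $u$ itself).

**Clusters and contractions:** An edge is *internal* if neither endpoint is a leaf. An *$\varepsilon$-contraction* of $T$ is a topology obtained from $T$ by contracting some internal edges, each of weight at most $\varepsilon$. It thus has no false edges, and it retains all edges heavier than $\varepsilon$.

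We root all topologies at a fixed taxon $x_1$. The *cluster* of an edge is the set of taxa below it. Two clusters of a topology are nested or disjoint, and the topology is determined by its clusters, as their inclusion diagram with $x_1$ attached on top. Contracting an internal edge deletes its cluster and preserves the others. Hence, to obtain an $\varepsilon$-contraction, it suffices to add to the star on $S$ a family of clusters of $T$ which includes those of all internal edges heavier than $\varepsilon$.

**Noise:** The input is a symmetric matrix $\hat D=(\hat d(a,b))_{a,b\in S}$ with zero diagonal and entries in $[0,\infty]$. A *noise function* is a non-decreasing function $\alpha:[0,\infty]\to[0,\infty]$, where by convention $\alpha(\infty)=\infty$. As in [5], $\hat D$ is *$\alpha$-close* to $d$ if
$$|\hat d(a,b)-d(a,b)|\le\alpha\big(\min\{d(a,b),\hat d(a,b)\}\big)\qquad\text{for all }a,b\in S.$$
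Put $B(t)=t+\alpha(t)$ and $B^2(t)=B(B(t))$. We use closeness only in the following form, which is immediate from the monotonicity of $\alpha$.

**Observation 2.1.** *Let $\hat D$ be $\alpha$-close to $d$. If one of $d(a,b),\hat d(a,b)$ is at most $t$, then they differ by at most $\alpha(t)$, and both are at most $B(t)$.*

## 3 Reconstruction from Approximate Positions.

A *linked order* is an enumeration $x_1,\dots,x_n$ of $S$, together with a taxon $y_i\in\{x_1,\dots,x_{i-1}\}$ for each $i\ge2$. The pairs $(x_i,y_i)$ are called *links*, and $P_i$ denotes the path in $T$ from $x_i$ to $y_i$. In this section the linked order is arbitrary.

**Definition 3.1 (Position).** The *position* of a vertex $v$ of $T$ along $P_i$ is
$$\varphi_i(v)=\tfrac12\big(d(x_i,v)-d(y_i,v)\big).$$

Crossing an edge outside $P_i$ changes both distances by the same amount, and so preserves $\varphi_i$. Crossing an edge $e$ of $P_i$ towards $y_i$ increases $\varphi_i$ by $w(e)$. Since the common edges of two paths in a tree form a subpath, we get the following.

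**Observation 3.2.**

1. *$\varphi_i$ is constant on every subtree containing no edge of $P_i$. In particular, every value of $\varphi_i$ is attained on $P_i$.*
2. *$\varphi_i$ is monotone along every simple path of $T$.*
3. *Let $e=(v,u)$ be an edge of $P_i$, with $v$ closer to $x_i$. Then $\varphi_i\le\varphi_i(v)$ on $v$'s side of $e$, and $\varphi_i\ge\varphi_i(v)+w(e)$ on $u$'s side.*

**Definition 3.3 (Accurate Estimates).** Let $0\le\tau<\infty$. Functions $h_2,\dots,h_n:S\to\mathbb R$ are *$\tau$-accurate* if $|h_i(s)-\varphi_i(s)|\le\tau$ for every $i\ge 2$ and every $s\in S$.

The algorithm scans the links backwards. It keeps a pool $U$ of taxa, each of which may be spent once to propose a cluster.

> **Procedure Collect_Clusters:**
>
> – Let $\hat T$ be the star on $S$, and let $U=\emptyset$.
>
> – For $i=n,n-1,\dots,2$ do (*round $i$*):
>
> 1. Let $t_i=\min\{h_i(x_1),\dots,h_i(x_{i-1})\}$.
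> 2. For every $z\in U$ with $h_i(z)+2\tau<t_i$:
>    - Remove $z$ from $U$, and let $C=\{s\in S: h_i(s)\le h_i(z)+2\tau\}$.
>    - If $\min_{S\setminus C}h_i-\max_C h_i>2\tau$, *accept* $C$ and add it to the clusters of $\hat T$.
> 3. Add $x_i$ to $U$.
>
> – Return $\hat T$.

Every set $C$ proposed in step 2 contains $z$ and omits $x_1$, so the test is well defined.

**Lemma 3.4.** *If the estimates are $\tau$-accurate, then every accepted set is a cluster of $T$.*

*Proof.* If $C$ is accepted in round $i$, accuracy gives $\max_C\varphi_i<\min_{S\setminus C}\varphi_i$. Let $v$ be the vertex of $P_i$ at position $\max_C\varphi_i$. Larger positions exist, so $v$ is followed on $P_i$ by a vertex $u$. By Observation 3.2(3), the taxa on $v$'s side of $(v,u)$ are exactly those of $C$. Since $x_1\notin C$, the cluster of this edge is $C$. ∎

**Lemma 3.5.** *If the estimates are $\tau$-accurate, then the cluster of every internal edge of weight greater than $4\tau$ is accepted.*

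*Proof.* Let $e$ be such an edge, $v$ its lower endpoint, and $A$ its cluster. Let $x_i$ be the first taxon of $A$ in the linked order, so $i\ge2$. As $v$ has at least two children, it has a child $v'$ whose subtree does not contain $x_i$. Let $x_j$ be the first taxon in the subtree of $v'$, so $j>i$. We show that $x_j$ proposes $A$ in round $i$.

For $2\le m<j$, both ends of $P_m$ precede $x_j$, and so they lie outside the subtree of $v'$. Thus $P_m$ contains no edge of the path from $v$ to $x_j$, and
$$\varphi_m(x_j)=\varphi_m(v).\tag{1}$$

The taxon $x_j$ enters the pool at the end of round $j$. Consider a round $m$ with $i<m<j$. Since $v$ lies on the path from $x_1$ to $x_i$, equation (1) and Observation 3.2(2) give
$$h_m(x_j)+2\tau\ \ge\ \varphi_m(v)+\tau\ \ge\ \min\{\varphi_m(x_1),\varphi_m(x_i)\}+\tau\ \ge\ t_m .$$
So $x_j$ is still in the pool when round $i$ begins.

None of $x_1,\dots,x_{i-1}$ is in $A$. In particular $y_i\notin A$, so $e$ lies on $P_i$, with $v$ closer to $x_i$. Write $c=\varphi_i(v)$. By Observation 3.2(3) and (1),
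$$\max_A h_i\ \le\ c+\tau\ \le\ h_i(x_j)+2\tau\ \le\ c+3\tau\ <\ \min_{S\setminus A}h_i\ \le\ t_i .$$
Hence $x_j$ is selected in step 2, the set it proposes is $A$, and the gap exceeds $2\tau$. ∎

## 4 Estimating Positions from a Noisy Tree Metric.

Assume now that $\hat D$ is $\alpha$-close to $d$. We need a linked order whose links are short, and accurate estimates for it.

**Choosing the links:** Choose $x_1$ arbitrarily. For $i=2,\dots,n$, let $(x_i,y_i)$ minimize $\hat d(x,y)$ over $x\notin\{x_1,\dots,x_{i-1}\}$ and $y\in\{x_1,\dots,x_{i-1}\}$. This is Prim's algorithm, and the links form a spanning tree $M$ on $S$. Set
$$\lambda=\max_i\hat d(x_i,y_i),\qquad \rho=B(2B(\lambda)),\qquad \tau=\alpha(\rho).\tag{2}$$

The next bound is essentially [5, Lemma 6.6]. We prove it by mapping each vertex to a nearest taxon, a device used in [2].

**Lemma 4.1.** $\lambda\le B(2\Delta)$.

*Proof.* Let $s(v)$ be a taxon nearest to the vertex $v$ in $T$, and let $u,v$ be adjacent. Some taxon $a$ with $d(v,a)\le\Delta$ is reached from $v$ through $u$. Hence $d(v,s(v))\le\Delta$, and $d(v,s(u))\le d(v,u)+d(u,a)\le\Delta$. It follows that $d(s(u),s(v))\le2\Delta$.

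As $v$ walks from $x_1$ to $x_i$, the taxon $s(v)$ starts inside $\{x_1,\dots,x_{i-1}\}$ and ends outside it. So some taxon inside this set is within distance $2\Delta$ of some taxon outside it. Observation 2.1 and the choice of $(x_i,y_i)$ give $\hat d(x_i,y_i)\le B(2\Delta)$. ∎

**Computing the estimates:** Suppose that $\tau<\infty$, so that also $\rho<\infty$, and fix $i\ge2$. Call a taxon $z$ *near* if both $\hat d(x_i,z)$ and $\hat d(y_i,z)$ are at most $\rho$. The taxon $x_i$ is near, as $\lambda\le\rho$. For $z\ne x_i$, let $z'$ be the neighbor of $z$ on the path in $M$ from $z$ to $x_i$. Define
$$h_i(z)=\begin{cases}\tfrac12\big(\hat d(x_i,z)-\hat d(y_i,z)\big)&\text{if $z$ is near,}\\[2pt] h_i(z')&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 4.2.** *The estimates (3) are $\tau$-accurate.*

*Proof.* If $z$ is near, each of the two dissimilarities in (3) has error at most $\alpha(\rho)=\tau$, and hence so does $h_i(z)$.

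Suppose $z$ is not near. By Observation 2.1, the two ends of any link are at distance at most $B(\lambda)$ in $T$. If the path in $T$ from $z$ to $z'$ met $P_i$ at a vertex $p$, then for both $a\in\{x_i,y_i\}$ we would have
$$d(a,z)\le d(a,p)+d(p,z)\le 2B(\lambda).$$
This gives $\hat d(a,z)\le\rho$, making $z$ near. So the two paths are disjoint, and $\varphi_i(z)=\varphi_i(z')$. The error at $z$ therefore equals the error at $z'$, and the lemma follows by induction on the number of links between $z$ and $x_i$. ∎

The complete algorithm, **Reconstruct**, computes the links and $\tau$. If $\tau=\infty$ it returns the star. Otherwise it runs Collect_Clusters, computing $h_i$ by (3) at the start of round $i$.

**Theorem 4.3.** *Let $T$ be a phylogenetic tree of depth $\Delta$, let $\alpha$ be a noise function, and let $\hat D$ be $\alpha$-close to the metric of $T$. Given only $\hat D$ and $\alpha$, Reconstruct returns an $\varepsilon_0$-contraction of $T$, where*
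$$\varepsilon_0=4\alpha\Big(B\big(2B^2(2\Delta)\big)\Big).\tag{4}$$

*Proof.* The output is a $4\tau$-contraction. This is trivial if $\tau=\infty$, and otherwise it follows from Lemmas 3.4, 3.5 and 4.2. By Lemma 4.1 and (2), $4\tau\le\varepsilon_0$. ∎

**Note:** Both thresholds of [5] have the form $4\alpha(B(r))$. Let $H_\varepsilon\ge0$ be the largest weight of a path in $T$ whose edges all weigh at most $\varepsilon$.

- Theorem 6.9 of [5] gives an $\varepsilon$-contraction if $\varepsilon\ge4\alpha(B(r))$ for $r=3B^2(2\Delta)-2\Delta+2H_\varepsilon$.
- Theorem 9.10 of [5] gives an $\varepsilon$-contraction if $\varepsilon=4\alpha(B(r))$ for $r=2B^2(3B^2(2\Delta))$.

Since $B(t)\ge t$, in both cases $r\ge2B^2(2\Delta)$, and so $\varepsilon\ge\varepsilon_0$. Theorem 4.3 thus provides both guarantees.

## 5 Complexity Analysis.

As in [5], arithmetic operations and comparisons have unit cost, and the input matrix is not counted as working space.

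**Theorem 5.1.** *Under the assumptions of Theorem 4.3, Reconstruct uses three evaluations of $\alpha$, $O(n^2)$ further time, and $O(n)$ working space.*

*Proof.* The links are found in $O(n)$ time each, by storing for every unchosen taxon its closest chosen taxon. The function $\alpha$ is evaluated only in (2). In round $i$, one traversal of $M$ from $x_i$ computes $h_i$, and linear scans find $t_i$ and the taxa selected in step 2. Each taxon leaves the pool at most once, so fewer than $n$ sets are proposed in the entire execution. Each is formed and tested in $O(n)$ time.

An accepted set $C$ is added to $\hat T$ in $O(n)$ time by the usual "tree popping" step [7]. Count, bottom-up, the taxa and the members of $C$ below each vertex, and find the lowest vertex $v$ whose subtree contains $C$. If this subtree has no other taxa, $C$ is already present. Otherwise, since clusters of $T$ are nested or disjoint, the taxa under each child of $v$ lie all inside $C$ or all outside it. Move the children of the first kind under a new child of $v$.

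Only the linked order, $M$, $U$, $\hat T$ and the current $h_i$ and $C$ are stored, and each has size $O(n)$. ∎

## 6 Reconstruction from Sequences.

It remains to find a noise function for distances estimated from sequences, and to substitute it in (4).

### 6.1 The Model and Its Noise Function

In the CFN model (see [1]), a uniformly random bit is placed at the root and propagated along $T$. Each edge $e$ flips it independently with probability $p_e\in(0,\frac12)$, and $w(e)=-\frac12\ln(1-2p_e)$. Repeating this independently $k$ times gives each taxon a sequence of length $k$. Taxa $a,b$ differ at a given site with probability $p_{ab}$, where
$$1-2p_{ab}=\prod_{e\in \mathrm{path}(a,b)}(1-2p_e)=e^{-2d(a,b)}.$$
Let $\hat p_{ab}$ be the fraction of sites at which they differ, and let $\hat d(a,b)=-\frac12\ln(1-2\hat p_{ab})$. Here and below, the logarithm of a non-positive number is $-\infty$. Put
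$$\eta=\sqrt{6\ln(n)/k},\qquad \alpha_k(t)=-\tfrac12\ln\big(1-\eta e^{2t}\big).$$
The function $\alpha_k$ is a noise function which depends only on $n$ and $k$. The following is [5, Theorem 8.1], for which we include a proof.

**Lemma 6.1.** *With probability greater than $1-1/n$, $\hat D$ is $\alpha_k$-close to $d$.*

*Proof.* Hoeffding's inequality [6] states that the mean $\hat p$ of $k$ independent Bernoulli($p$) variables satisfies $\Pr(|\hat p-p|\ge t)\le2e^{-2kt^2}$. For $t=\eta/2$ this bound is $2/n^3$. So with probability greater than $1-1/n$, every pair of taxa satisfies
$$|e^{-2\hat d}-e^{-2d}|\le2|\hat p-p|\le\eta,$$
where the pair is omitted from the notation. With $m=\min\{d,\hat d\}$, the left side equals $e^{-2m}(1-e^{-2|\hat d-d|})$. Rearranging gives $|\hat d-d|\le\alpha_k(m)$. ∎

### 6.2 Sufficient Sequence Length

**Theorem 6.2.** *Let $\hat D$ be obtained from sequences of length $k$ generated by the CFN model on a tree $T$ with $n$ taxa and depth $\Delta$. Run Reconstruct with $\alpha=\alpha_k$. With probability greater than $1-1/n$, the output is an $\varepsilon_0$-contraction of $T$, with $\varepsilon_0$ as in (4). In that event it is an $\varepsilon$-contraction for every $\varepsilon>0$ satisfying*
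$$k\ \ge\ \frac{24\ln(n)\,e^{16\Delta+6\varepsilon}}{\varepsilon^2}.\tag{5}$$

*Proof.* The first claim follows from Theorem 4.3 and Lemma 6.1. For the second, let $r=4\Delta+\frac54\varepsilon$. Inequality (5) says that $\eta\le\frac\varepsilon2e^{-8\Delta-3\varepsilon}$, and so
$$\eta e^{2r}\le\tfrac\varepsilon2e^{-\varepsilon/2}\le1-e^{-\varepsilon/2}.$$
Thus $\alpha_k(r)\le\varepsilon/4$, and $B(t)\le t+\varepsilon/4$ for all $t\le r$. This gives $B^2(2\Delta)\le2\Delta+\varepsilon/2$, and then $B(2B^2(2\Delta))\le r$. Hence $\varepsilon_0\le4\alpha_k(r)\le\varepsilon$. ∎

The corresponding bounds in [5] have the form (5) with the exponents $16\Delta+8\varepsilon+8H_\varepsilon$ (Corollary 8.6) and $48\Delta+18\varepsilon$ (proof of Theorem 9.13). Each of them implies (5).

**Corollary 6.3.** *Under the CFN model, Reconstruct is adaptive fast converging.*

*Proof.* Suppose all edge weights are at most $g$. Every internal vertex offers at least two ways to continue a path, so after any first edge some taxon can be reached within $\log_2n$ further edges. Hence $\Delta\le g(1+\log_2n)$. We may assume $\varepsilon\le g$, since otherwise no edge needs to be recovered. The right side of (5) is then at most
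$$\frac{24\,e^{22g}\,n^{16g/\ln2}\,\ln n}{\varepsilon^2},$$
which is $n^{O(g)}/\varepsilon^2$ for fixed $g$. ∎

In particular, if all edge weights lie in $[f,g]$ with $f>0$, taking $\varepsilon=f/2$ shows that the entire topology is recovered with high probability from sequences of length $n^{O(g)}/f^2$. The algorithm is given none of $f$, $g$, $\Delta$ and $\varepsilon$.
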